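\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,enumerate,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\rm T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\TV}{\mathrm{TV}}

\title{\bf Robust subgroup-effect estimation and the limit of the oracle property in change-plane regressions with arbitrary grouping variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a change-plane regression with few grouping variables, the regression coefficients can be estimated as well as if the subgroups were known. Determined here is what becomes of this oracle property when the number $r$ of grouping variables grows with the sample size $n$ and their distribution is unrestricted. The errors have finite variance, and the subgroup effect is identifiable and bounded away from zero. If the errors are only conditionally centered and the regressors are bounded, the minimax rate is $n^{-1/2}+(r/n)\log(n/r)$ for $r\le n/\log^3n$. If the errors are independent of the covariates and the regressors have four moments, an estimating equation that does not involve the plane gives sub-Gaussian deviations free of $r$, once $n$ exceeds a constant multiple of the total dimension. Efficiency is nevertheless lost at a sharp threshold. For bounded regressors and a regular error density, the exact local asymptotic minimax risk is the oracle one if $r\ll\sqrt n/\log n$. It is that of a regression with unknown misclassification rates if $\sqrt n/\log n\ll r\ll n$. For two constant levels and errors that are normal but not known to be so, the relative efficiency drops from $1$ to $1-\lambda/\sinh\lambda$, where $\lambda$ is the squared standardized effect. The lower bounds use grouping variables for which a random plane imitates independent errors in the subgroup labels.
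\end{abstract}

\noindent{\it Keywords:} Heavy-tailed data; Minimax rate; Misclassification; Oracle property; Semiparametric efficiency; Subgroup analysis.

\section{Introduction}

A subgroup analysis has to say who belongs to the subgroup and how much the treatment effect differs there. The second answer decides whether individualized treatment is worthwhile, and it needs a valid standard error. Because the subgroup is learned from the same data, one must know how its uncertainty affects the estimated effect.

Let $(y_i,X_i,Z_i,U_i)$, $i=1,\dots,n$, be independent copies of $(y,X,Z,U)$, where
\begin{equation}\label{model}
y=X\T\alpha+Z\T\beta\,b+\eps,\qquad b=\one(U\T\gamma\ge0).
\end{equation}
Here $X\in\R^p$ is the baseline variable, $Z\in\R^q$ is the grouping difference variable, and $U\in\R^r$ is the grouping variable. The parameter of interest is $\theta=(\alpha\T,\beta\T)\T$. The case $X=Z=1$ is called the {\it two-level model}.

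For fixed $r$, the plane is estimated so accurately that the estimator of $\theta$ has the same limit law as if $b$ were observed; see \citet{Chan}, \citet{Seo} and \citet{Kang}. This {\it oracle property} justifies the usual confidence intervals. Subgroups defined by genetic markers or basis expansions have large $r$, and tests for that case were developed by \citet{LiuTest}. This paper asks how far the oracle property extends and what replaces it. No condition is placed on the distribution of $U$.

\subsection{Robust subgroup-effect estimation}

\citet{Liu} studied model \eqref{model} with heavy-tailed errors. Their smoothed Huber estimator has a deviation bound of order $\sqrt{(p+q+r+t)/n}$, with failure probability of order $e^{-t}$, under sub-Gaussian and density conditions on the covariates. The bound charges $\theta$ for all $r$ coordinates of the plane. For the two-level model with independent symmetric errors, \citet{MBR} learned the classifier at the rate $(r/n)\log(n/r)$. They obtained the rate $n^{-1/2}$ for $\theta$ when the classifier's rate is at most $n^{-1/2}$, and remarked that it cannot be recovered otherwise.

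\citet{Liu} introduce their model with conditionally centered errors, whereas their theorems assume independent errors. This distinction turns out to decide the rate. Under conditional centering, the term $(r/n)\log(n/r)$ cannot be avoided by any method (Theorem~\ref{centered}). Under independence, it can be removed completely (Theorem~\ref{free}).

\subsection{Efficient subgroup-effect inference}

Recovering the rate $n^{-1/2}$ does not restore the oracle property. Take the two-level model with $\pi_1=\PP(b=1)$ and an unknown error law that happens to be $N(0,\sigma^2)$. Put $\lambda=\beta^2/\sigma^2$. In the worst case over the distribution of $U$, the best asymptotic variance of $\sqrt n(\hat\beta-\beta)$ is
\begin{equation}\label{drop}
\frac{\sigma^2}{\pi_1(1-\pi_1)}\times
\begin{cases}
1,& r\ll\sqrt n/\log n,\\
(1-\lambda/\sinh\lambda)^{-1},&\sqrt n/\log n\ll r\ll n.
\end{cases}
\end{equation}
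The second factor is about $6.7$ for $\beta=\sigma$ and $97$ for $\beta=\sigma/2$. It stays the same over the whole second range of $r$.

The explanation is that a plane in dimension $r$ can relabel a fraction of order $(r/n)\log(n/r)$ of the subjects in a way that looks independent of $U$. Once this fraction exceeds $n^{-1/2}$, it acts as an additional parameter. That parameter must be estimated from the shape of the response distribution.

\subsection{Main contributions}

First, the minimax deviation rate of $\theta$ is found for conditionally centered errors, bounded regressors and $r\le n/\log^3n$. Second, for independent errors, the bound $\sqrt{(p+q+t)/n}$ is attained whenever $n\ge C(p+q+r+t)$. This needs two moments of the errors and four of the regressors. Third, for bounded regressors and regular error densities, the exact efficiency bound is obtained on both sides of $r\asymp\sqrt n/\log n$, up to $r=o(n)$. Asymptotically normal estimators come arbitrarily close to it. All results assume that $X$ contains $Z$ and an intercept, that $\beta$ is bounded away from zero, and that $\theta$ is identifiable as in Section~\ref{sec:nonasym}. These assumptions are not nested with those of \citet{Liu}.

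Several ingredients come from earlier work. Independence of the errors is known to identify regressions with a misclassified regressor \citep{CHL} and mixtures of regressions \citep{HY}. The efficient estimators use optimal instruments \citep{Cham} and a growing set of moment conditions \citep{FM,Newey}. The lower bounds use the second-moment method \citep[see][]{ABDL} and the unpredictable paths of \citet{BPP} and \citet{HM}, which \citet{ACHZ} applied to detection on lattices. The new step is to realize such paths by halfspaces of one fixed design, in dimension proportional to the path length. It relies on the classical device of letting one monomial dominate a sum \citep{Viro}. Distribution-free lower bounds for testing whether a function is a halfspace \citep[see][]{CFHPS} concern a different problem.

\subsection{Notation and organization of paper}

Write $W_0=(X\T,0\T)\T$, $W_1=(X\T,Z\T)\T$ and $W=W_b$, so that $y=W\T\theta+\eps$. Put
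\[
\Delta=Z\T\beta,\qquad D=(1-2b)\Delta .
\]
Thus $D$ is the change in the mean response if a subject's label is reversed. Complex numbers are identified with points of $\R^2$, and $\TV$ is the total variation distance. Expectations involving preliminary estimators are over a new observation. Estimators may be randomized. Unless stated otherwise, the positive constants $c$ and $C$ depend only on the constant $\kappa$ below.

Section~\ref{sec:est} gives the rates, and Section~\ref{sec:eff} gives the efficiency bounds. Section~\ref{sec:hide} presents the least favorable grouping variables. Section~\ref{sec:con} concludes, and the proofs are in the Supplementary Material.

\section{Robust subgroup-effect estimation}\label{sec:est}

\subsection{Robust estimation}

The usual residual $y-W\T\theta$ requires the label $b$, and each wrong label biases it. The following residual requires no label. For $u>0$, let $k_u(x)=(e^{\ii ux}-1)/x$, with $k_u(0)=\ii u$, and define
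\begin{equation}\label{chord}
G_u(\theta,\varphi)=e^{\ii u(y-X\T\alpha)}-\varphi\{1+(y-X\T\alpha)\,k_u(Z\T\beta)\}.
\end{equation}
The linear function $1+xk_u(\Delta)$ agrees with $e^{\ii ux}$ at $x=0$ and $x=\Delta$. Hence, if $\eps$ is centered and independent of $(X,Z,U)$ and $\varphi=\E e^{\ii u\eps}$, then
\begin{equation}\label{unbiased}
\E\{G_u(\theta,\varphi)\mid X,Z,U\}=\varphi\{e^{\ii ub\Delta}-1-b\Delta k_u(\Delta)\}=0 .
\end{equation}
A classifier is needed only to weight this residual. Its errors affect the variance of the estimating equation but not its mean.

For distinct positive frequencies $u_1,\dots,u_K$, let $\varphi_l=\E e^{\ii u_l\eps}$, $\vartheta=(\theta,\varphi_1,\dots,\varphi_K)$ and
\[
G(\vartheta)=\big(\one(Z=0)(y-X\T\alpha),\ G_{u_1}(\theta,\varphi_1),\dots,G_{u_K}(\theta,\varphi_K)\big)\in\R^{2K+1}.
\]
The leading coordinate uses subjects, such as controls, whose label is irrelevant. The negative derivative of the conditional mean of $G$ is the real-linear map
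\begin{equation}\label{M}
M(h,z)=\Big(\one(Z=0)W\T h,\ \big[e^{\ii u_lb\Delta}\{\varphi_l(\ii u_l-k_{u_l}(D))W\T h+z_l\}\big]_{l\le K}\Big),
\end{equation}
where $h\in\R^{p+q}$ and $z\in\mathbb C^K$. It depends on $b$ and $\vartheta$. Its value at a preliminary classifier $\tilde b$ and estimator $\tilde\vartheta$ is denoted by $\tilde M$.

\subsection{Nonasymptotic properties}\label{sec:nonasym}

Let $\kappa\ge3$ be a known constant.
\begin{enumerate}[({A}1)]
\item $X$ contains an intercept and has $Z$ as a subvector, and $\E(e\T X)^4\le\kappa$ for every unit vector $e$. The parameter $\theta$ lies in a known compact set $\Theta\subset\{\|\theta\|\le\kappa\}$, and $\|\beta\|\ge1/\kappa$.
\item For every $\theta'\in\Theta$, $\E\min_{j\in\{0,1\}}(W_j\T\theta'-W\T\theta)^2\ge\|\theta'-\theta\|^2/\kappa$.
\item The smallest eigenvalue of $\E\{WW\T\one(|\Delta|\ge1/\kappa\text{ or }Z=0)\}$ is at least $1/\kappa$.
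\item $\E(\eps\mid X,U)=0$ and $\E(\eps^2\mid X,U)\le\kappa$.
\item $\eps$ is independent of $(X,U)$.
\end{enumerate}

\begin{remark}\label{two}
Assumptions (A1)--(A3) involve only $\theta$ and the law of $(X,b)$. Assumption (A2) says that a wrong parameter cannot reproduce the regression function by relabeling subjects. In the two-level model, (A1)--(A3) hold for all large $\kappa$ if $\Theta=[-2,2]\times[1/2,2]$ and $1/4\le\pi_1\le3/4$. Indeed, if both true levels lie within $d<1/4$ of $\{\alpha',\alpha'+\beta'\}$, then they are close to different points of this set, in the same order. Hence $\|\theta'-\theta\|\le3d$, and (A2) follows because $\Theta$ is bounded.
\end{remark}

\begin{thm}\label{centered}
Let $\mathcal P$ be the class of models \eqref{model} satisfying (A1)--(A4) and $\|X\|\le\kappa$, and put
\[
\varrho(n,r,t)=\sqrt{t/n}+(r/n)\log(n/r).
\]
\begin{enumerate}[(i)]
\item If $t\ge1$ and $n\ge C(r+t)$, there is an estimator with
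$\sup_{\mathcal P}\PP\{\|\hat\theta-\theta\|>C\varrho(n,r,t)\}\le e^{-t}$.
\item Suppose that some law of $(X,b)$ with $\|X\|\le\kappa$ satisfies (A1)--(A3), with $\kappa/3$ in place of $\kappa$, for all $\theta$ in an open ball in $\Theta$. Then there is $c>0$, depending also on this ball, such that for all large $n$, $r\le n/\log^3n$ and $2\le t\le cn$,
\[
\inf_{\hat\theta}\sup_{\mathcal P}\PP\{\|\hat\theta-\theta\|\ge c\varrho(n,r,t)\}>e^{-t}.
\]
In the two-level model, this remains true if the conditional error variance is required to be constant.
\end{enumerate}
\end{thm}

Thus, under conditional centering, the rate $n^{-1/2}$ is attainable exactly when $r=O(\sqrt n/\log n)$. Independence changes the answer.

\begin{thm}\label{free}
If $t\ge1$ and $n\ge C(p+q+r+t)$, there is an estimator such that, under (A1)--(A5) and with probability at least $1-e^{-t}$,
\[
\|\hat\theta-\theta\|\le C\sqrt{(p+q+t)/n}.
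\]
\end{thm}

This is the optimal order for a Gaussian linear regression with known subgroups. The dimension $r$ appears only in the sample-size requirement. Remark~\ref{necessary} shows that this requirement on $r$ is necessary up to a logarithmic factor.

\subsection{Implementation}\label{sec:impl}

All the estimators start from the same pilot. On a subsample of size $N$, minimize
\begin{equation}\label{pilot}
\sum_{i\le N}\rho_\tau\{y_i-X_i\T\alpha-Z_i\T\beta\one(U_i\T\gamma\ge0)\},\qquad \rho_\tau(x)=\tau^2(1-e^{-x^2/\tau^2}),
\end{equation}
over $\Theta\times\R^r$, with $\tau=\{N/(p+r+t)\}^{1/6}$. This gives $\tilde\theta$ and a classifier $\tilde b$. On a second subsample of size $N$, let $\tilde\varphi_l$ be the average of $\exp\{\ii u_l(y-W_{\tilde b}\T\tilde\theta)\}$.

For Theorem~\ref{free}, take $N=\lfloor n/4\rfloor$ and a single small frequency $u_1$. Starting from $\vartheta_0=\tilde\vartheta$, iterate
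\begin{equation}\label{iter}
\vartheta_{k+1}=\vartheta_k+\eta\,\widehat{\E}_k\{\tilde M\T G(\vartheta_k)\}.
\end{equation}
Here $\widehat\E_k$ is the mean estimator of \citet{LM} on a fresh block of observations. The frequency, step size and block sizes are specified in Appendix~B. No polynomial-time guarantee is claimed for \eqref{pilot}.

\section{Efficient subgroup-effect inference}\label{sec:eff}

In this section $p$ and $q$ are fixed and $r=r_n$. Fix a reference parameter $\theta_0$, a law $Q$ of $(X,b)$ and an error law $F$. Constants may now also depend on these and on $K$.
\begin{enumerate}[({B}1)]
\item The pair $(\theta_0,Q)$ satisfies (A1)--(A3) and $\|X\|\le\kappa$, the point $\theta_0$ is interior to $\Theta$, and $Q(Z\ne0,Z\T\beta_0=0)=0$. The law $F$ has a density $f$, mean zero and variance $\sigma^2\le\kappa$.
\item The density $f$ is positive and absolutely continuous, and $s=-f'/f$ belongs to $L^2(F)$. The function $x\mapsto\int f(e-x)^2/f(e)\,de$ is finite and continuous.
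\end{enumerate}
Assumption (B2) holds for normal, logistic, Laplace and Student densities and their finite mixtures. Symmetry is not required.

Let $\mathcal N_r(\delta)$ be the class of models \eqref{model} with independent centered errors, $\|X\|\le\kappa$ and $\theta\in\Theta$ that are within $\delta$ of the reference. Distance is Euclidean for $\theta$, total variation for the law of $(X,b)$, and quadratic Wasserstein for the error law. Otherwise $U\in\R^r$ and $\gamma$ are arbitrary.

\subsection{Asymptotic normality}

Let $v(e)=(e,e^{\ii u_1e},\dots,e^{\ii u_Ke})$ and $\Sigma=\Var\{v(\eps)\}$, with $u_1$ as in Theorem~\ref{free}. Let $\Omega$ be the conditional covariance of $G(\vartheta)$ given $(X,U)$, with its leading entry replaced by one when $Z\ne0$. It is an explicit function of $(X,b,\vartheta,\Sigma)$; see \eqref{Tmap}.

Compute the pilots with $N=\lceil\sqrt{nr}\rceil$ and $t=\sqrt N$. Estimate $\Sigma$ by the sample covariance of $v(y-W_{\tilde b}\T\tilde\theta)$ on the second subsample, and let $\tilde\Omega$ be the resulting plug-in value. Let $\hat\vartheta_K=(\hat\theta_K,\hat\varphi)$ be the root closest to $\tilde\vartheta$ of
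\begin{equation}\label{ee}
\sum_{i>2N}\tilde M_i\T\tilde\Omega_i^{-1}G_i(\vartheta)=0,
\end{equation}
or $\tilde\vartheta$ itself if no root is defined. Put $H_K=\E(M\T\Omega^{-1}M)$ at the reference model, and let $V_K$ be the $\theta$-block of $H_K^{-1}$.

\begin{thm}\label{normal}
Suppose that (B1) holds, $K$ is fixed, $r/n\to0$ and $\delta_n\to0$. Then $H_K$ is positive definite. Along any sequence of models in $\mathcal N_r(\delta_n)$,
\[
\sqrt n(\hat\vartheta_K-\vartheta)=H_K^{-1}\frac1{\sqrt n}\sum_{i=1}^nM_i\T\Omega_i^{-1}G_i(\vartheta)+o_P(1),
\]
and $\sqrt n(\hat\theta_K-\theta)$ converges in distribution to $N(0,V_K)$. The average of $\tilde M_i\T\tilde\Omega_i^{-1}\tilde M_i$ over $i>2N$ is consistent for $H_K$.
\end{thm}

Wald intervals are therefore asymptotically valid for all $r=o(n)$, however slowly the classifier converges.

\subsection{Efficiency bounds}

Let $\mathcal G=\{g\in L^2(F):\E g(\eps)=\E\eps g(\eps)=0\}$ be the scores for the unknown error law. Let
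\[
L_x(e)=f(e-x)/f(e)-1,
\]
so that $L_D(\eps)$ is the score for a small probability of reversing the label. At the reference model, define symmetric matrices $I_0$ and $I_*$ by
\begin{align}
h\T I_0h&=\inf_{g\in\mathcal G}\E\{W\T h\,s(\eps)-g(\eps)\}^2,\notag\\
h\T I_*h&=\inf_{g\in\mathcal G,\ a(\cdot)}\E\{W\T h\,s(\eps)-g(\eps)-a(X,b)L_D(\eps)\}^2,\label{Istar}
\end{align}
where $a(\cdot)$ ranges over measurable functions. The matrix $I_0$ is the usual efficient information when $b$ is observed.

Let $\ell\ge0$ be a bounded, continuous, symmetric loss with convex sublevel sets, and put
\[
\mathcal R_n(\delta)=\inf_{\hat\theta}\sup_{\mathcal N_r(\delta)}\E\,\ell\{\sqrt n(\hat\theta-\theta)\}.
\]

\begin{thm}\label{eff}
If (B1) and (B2) hold, then $I_*$ is positive definite, and
\[
\lim_{\delta\downarrow0}\liminf_{n\to\infty}\mathcal R_n(\delta)
=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathcal R_n(\delta)
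=\begin{cases}
\E\,\ell\{N(0,I_0^{-1})\},&\text{if } r\log n/\sqrt n\to0,\\
\E\,\ell\{N(0,I_*^{-1})\},&\text{if } r\log n/\sqrt n\to\infty,\ r/n\to0.
\end{cases}
\]
If $\{u_l\}$ is dense in $(0,\infty)$, then $V_K\to I_*^{-1}$ as $K\to\infty$.
\end{thm}

\begin{cor}\label{cor}
In the two-level model under (B1) and (B2), the efficient information for $\beta$ in the two regimes of Theorem~\ref{eff} is, respectively,
\[
\pi_1(1-\pi_1)\|s\|^2\qquad\text{and}\qquad
\pi_1(1-\pi_1)\,\dist^2\big(s,\mathrm{span}\{L_\beta,L_{-\beta}\}\big),
\]
with norm and distance in $L^2(F)$. For normal $F$, this gives \eqref{drop}.
\end{cor}

The loss in Corollary~\ref{cor} is strict unless $\E s(\eps+\beta)=\E s(\eps-\beta)=0$.

\section{Least favorable grouping variables}\label{sec:hide}

The lower bounds that involve $r$ all come from one construction. Let $(X,b^0)$ have any law, with $b^0\in\{0,1\}$. Let the stratum $S\in\{1,\dots,J\}$ be a function of $(X,b^0)$ that determines $b^0$. Let $p_0(\cdot\mid X)$ and $p_1(\cdot\mid X)$ be response densities, and let $0\le a_1,\dots,a_J\le a\le1/2$. For a grouping variable $U$, consider two laws of $(y,X,U)$.
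\begin{itemize}
\item Under the {\it change-plane law} $P_\gamma$, the response has density $p_b$, where $b=\one(U\T\gamma\ge0)$.
\item Under the {\it misclassification law} $\bar P$, it has density $\bar p=(1-a_S)p_{b^0}+a_Sp_{1-b^0}$.
\end{itemize}

\begin{thm}\label{hide}
Let $n\ge2$ and $m=\lfloor r/(6J)\rfloor\ge1$. There is a random unit vector $U\in\R^r$, a function of $S$ and independent noise, such that $b^0=\one(U\T\gamma^0\ge0)$ for some $\gamma^0$ and the following holds. Whenever $\int(p_1-p_0)^2/\bar p\le\chi$ almost surely, there is a prior $\varpi$ on $\gamma$ with
\begin{equation}\label{tv}
\TV\Big(\int P_\gamma^{\,n}\,d\varpi(\gamma),\ \bar P^{\,n}\Big)\le C\Big\{\frac1n+\sqrt{Ja\,x^2e^x}\,\log(2m)\Big\},\qquad x=\frac{n\chi a}{m}.
\end{equation}
For $\varpi$-almost every $\gamma$, $|\PP(b\ne b^0\mid X,b^0)-a_S|\le Cn^{-2}$. The constant $C$ is absolute.
\end{thm}

The distribution of $U$ does not depend on $p_0$, $p_1$ or the $a_j$, and it may be known to the statistician.

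\begin{remark}\label{simple}
The grouping variable in Theorem~\ref{hide} is highly irregular. When $r/\sqrt n\to\infty$, the efficiency loss in Theorem~\ref{eff} already occurs for a piecewise trigonometric basis in one uniform variable per stratum; see the end of Appendix~C. The full construction is needed for the logarithm in the threshold and for the rate in Theorem~\ref{centered}.
\end{remark}

\begin{remark}\label{necessary}
If $r/(n\log n)\to\infty$, no estimator is uniformly consistent in the setting of Remark~\ref{two}, even with independent errors. Apply Theorem~\ref{hide} with $J=1$, $b^0=0$, $a_1=a=1/2$ and $\chi=4$, so that \eqref{tv} tends to zero. Compare $\theta=(-1/2,1)$ and errors $N(0,1)\pm1$ with $\theta=(-1,2)$ and errors $N(0,1)\pm1/2$, where the signs are independent and fair. The two misclassification laws coincide.
\end{remark}

\section{Conclusion}\label{sec:con}

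Under the stated conditions and with unrestricted grouping variables, the oracle property ends at $r\asymp\sqrt n/\log n$. Beyond this point, conditional centering of the errors no longer permits root-$n$ estimation. Independence permits it for all $r=o(n)$, at the cost in variance given by \eqref{Istar}.

The lower bounds are worst-case statements and are not asserted for a particular design, such as a Gaussian one. Three cases remain open: the exact risk when $r\asymp\sqrt n/\log n$, the rate under conditional centering when $n/\log^3n<r<n$, and effects that shrink with $n$. Theorem~\ref{hide} allows general response densities, so it may also be useful for generalized linear and survival models.

\section*{Supplementary Material}

\subsection*{Appendix A. Pilot estimators and proof of Theorem~\ref{centered}(i)}

Note that $q\le p$ by (A1). Write $\tilde\Delta=Z\T\tilde\beta$.

\begin{lem}\label{lem:pilot}
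Under (A1) and (A4), if $N\ge p+r+t$, then with probability at least $1-e^{-t}$,
\[
\E(W_{\tilde b}\T\tilde\theta-W\T\theta)^2\le C/\tau .
\]
Under (A2), this implies $\|\tilde\theta-\theta\|^2+\E\{\Delta^2\one(\tilde b\ne b)\}\le C/\tau$.
\end{lem}

\begin{proof}
The losses in \eqref{pilot} lie in $[0,\tau^2]$. Since $\rho_\tau$ is increasing in $|x|$, their subgraphs are, after a monotone change of the height coordinate, fixed Boolean combinations of five halfspaces. Their VC dimension is thus $O(p+r)$. The entropy bound for VC classes \citep[Theorems 2.6.7 and 2.14.1]{VW} and the bounded-difference inequality show that, with probability at least $1-e^{-t}$, empirical and expected losses differ uniformly by at most $C\tau^2\sqrt{(p+r+t)/N}=C/\tau$.

For a candidate $(\theta',b')$, put $d=W\T\theta-W_{b'}\T\theta'$. Since $|\rho_\tau'(x)-2x|\le2x^2/\tau$,
\[
|\rho_\tau(\eps+d)-\rho_\tau(\eps)-2\eps d-d^2|\le C|d|(\eps^2+d^2)/\tau .
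\]
The excess expected loss is therefore $\E d^2+O(1/\tau)$, which proves the first claim. Assumption (A2) then bounds $\|\tilde\theta-\theta\|$. Finally, use $\Delta(\tilde b-b)=(W_{\tilde b}\T\tilde\theta-W\T\theta)-W_{\tilde b}\T(\tilde\theta-\theta)$.
\end{proof}

\begin{lem}\label{lem:class}
Suppose that (A4) holds and $\|X\|,\|\theta\|\le\kappa$. Let $d_0\in(0,1)$ and $\|\tilde\theta-\theta\|\le d_0/(16\kappa)$. From $N\ge r$ fresh observations one can construct a classifier $\hat b$ such that, with probability at least $1-e^{-t}$,
\[
\PP(|\tilde\Delta|\ge d_0,\ \hat b\ne b)\le C_{d_0}\{r\log(eN/r)+t\}/N .
\]
\end{lem}

\begin{proof}
Put $Y=\mathrm{sgn}(\tilde\Delta)(y-X\T\tilde\alpha-\tilde\Delta/2)$. On $\{|\tilde\Delta|\ge d_0\}$ we have $(2b-1)\E(Y\mid X,U)\ge3d_0/8$ and $\E(Y^2\mid X,U)\le C$. Truncating $Y$ to $[-B,B]$, for a large constant $B$, gives $Y_B$ with $(2b-1)\E(Y_B\mid X,U)\ge d_0/4$. Draw a binary label with success probability $1/2+Y_B/(2B)$. Off this set, replace $U$ by $0$ and the label by $1$.

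The Bayes rule for these labels is $\one(U\T\gamma\ge0)$, and their conditional success probability is bounded away from $1/2$. Under these two conditions, empirical risk minimization over a class of VC dimension $r$ containing the Bayes rule disagrees with that rule with probability at most $C_{d_0}\{r\log(eN/r)+t\}/N$, except on an event of probability $e^{-t}$ (\citealp{MN}; \citealp[Chapter 8]{Massart}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{centered}(i)]
Here $p\le\kappa^3$ by (A3). Split the sample into three equal parts. Apply Lemma~\ref{lem:pilot} to the first and Lemma~\ref{lem:class}, with $d_0=1/(2\kappa)$, to the second. Let $w=\one(|\tilde\Delta|\ge d_0\text{ or }Z=0)$, which dominates the indicator in (A3). With $\zeta_n=\{r\log(n/r)+t\}/n$,
\[
A:=\E(wW_{\hat b}W_{\hat b}\T)=\E(wWW\T)+O(\zeta_n),\qquad \E(wW_{\hat b}\,y)=A\theta+O(\zeta_n).
\]
For $n\ge C(r+t)$, the smallest eigenvalue of $A$ is at least $1/(2\kappa)$. On the third part, estimate the entries of these two expectations by medians of means. There are boundedly many entries, each with bounded variance, so all errors are $O(\sqrt{t/n})$ with probability at least $1-e^{-t}$. Solve the estimated linear system. Running the procedure with $t+2$ in place of $t$ gives the stated probability.
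\end{proof}

\subsection*{Appendix B. Proof of Theorem~\ref{free}}

Let $e=(h,z)$, where $h=(h_\alpha,h_\beta)$, and put $\langle e\rangle=|X\T h_\alpha|+|Z\T h_\beta|+\|z\|$. By (A1), $\E\langle e\rangle^4\le C\|e\|^4$. Write $w=W\T h$, $\Delta'=\Delta+Z\T h_\beta$ and $D'=(1-2b)\Delta'$. The identity $k_u(x)=e^{\ii ux}k_u(-x)$ gives, for both values of $b$,
\begin{equation}\label{exact}
G_u(\theta+h,\varphi+z)=e^{\ii ub\Delta'}\big[e^{\ii u(\eps-w)}-(\varphi+z)\{1+(\eps-w)k_u(D')\}\big].
\end{equation}
The conditional mean of the bracket is $\varphi e^{-\ii uw}-(\varphi+z)\{1-wk_u(D')\}$. Since $k_u$ is bounded and Lipschitz, for $\|e\|\le1$,
\begin{equation}\label{lin}
\|\E\{G(\vartheta+e)\mid X,U\}+Me\|\le C\langle e\rangle^2,\qquad
\E\{\|G(\vartheta+e)\|^2\mid X,U\}\le C(1+\langle e\rangle^2).
\end{equation}

\begin{lem}\label{lem:coer}
Under (A1) and (A3)--(A5), there is $u_1>0$, depending only on $\kappa$, such that for $K=1$ the eigenvalues of $H=\E(M\T M)$ lie in $[c,C]$.
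\end{lem}

\begin{proof}
The upper bound follows from $\|Me\|\le C\langle e\rangle$. Since $X$ contains $Z$ and an intercept, $D-\E D=W\T h$ for some $h$ with $h_\beta=-2\beta$. Hence $\Var D\ge4/\kappa^3$, while $\E D^4\le\kappa^5$. Let $D^\dagger$ be an independent copy of $D$. The Paley--Zygmund and Markov inequalities give $c_1>0$ such that the event
\[
|D-D^\dagger|\ge c_1,\qquad \max(|D|,|D^\dagger|)\le1/c_1
\]
has probability at least $c_1$. Take $u=u_1=\min(c_1,\kappa^{-1/2})$. Then $|\varphi|\ge1-u^2\kappa/2\ge1/2$.

With $x=uD$,
\[
\ii u-k_u(D)=u\Big\{\frac{1-\cos x}{x}+\ii\,\frac{x-\sin x}{x}\Big\}.
\]
For $|x|\le1$, this point lies on the line through the origin with slope $(x-\sin x)/(1-\cos x)$, taken as zero at $x=0$. On $[-1,1]$ the slope is bounded, and its derivative $1-(x-\sin x)\sin x/(1-\cos x)^2$ is at least $1/5$. On the event above, the lines for $D$ and $D^\dagger$ therefore meet at an angle of at least $c$. The squared distances of any $z'\in\mathbb C$ from the two lines then sum to at least $c|z'|^2$. Since $W\T h$ is real, taking $z'=-z/\varphi$ in \eqref{M} yields $e\T He\ge c|z|^2$.

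It follows from \eqref{M} and the triangle inequality that
\[
\E\big[(W\T h)^2\{|\ii u-k_u(D)|^2+\one(Z=0)\}\big]\le C\,e\T He .
\]
Finally, $|\ii u-k_u(D)|\ge u(1-\sin x/x)\ge c$ when $|D|\ge1/\kappa$. Thus (A3) gives $\|h\|^2\le Ce\T He$.
\end{proof}

Put $\zeta=\min\{1,|\tilde\Delta-\Delta|+|\tilde\varphi-\varphi|+|\Delta|\one(\tilde b\ne b)\}$. Because $|\ii u-k_u(D)|\le C\min(1,|\Delta|)$, formula \eqref{M} gives $\|(\tilde M-M)e\|\le C\zeta\langle e\rangle$. By \eqref{lin} and H\"older's inequality, for $\|e\|\le1$,
\begin{equation}\label{field}
\|\E\{\tilde M\T G(\vartheta+e)\}+He\|\le C\{(\E\zeta^2)^{1/4}+\|e\|\}\|e\|,
\end{equation}
and the covariance of $\tilde M\T G(\vartheta+e)$ has operator norm at most $C$. The classification error enters \eqref{field} only as a multiple of $\|e\|$.

By Lemma~\ref{lem:coer}, choose constants $\eta$ and $c_*\in(0,1/3)$ with $\|I-\eta H\|\le1-3c_*$. Choose a small constant $d_0$. By Lemma~\ref{lem:pilot} and Hoeffding's inequality,
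\[
\|\tilde\vartheta-\vartheta\|^2+\E\zeta^2\le C(1/\tau+t/n)
\]
with probability at least $1-2e^{-t}$. If $n\ge C(p+r+t)$, then on this event $\|\tilde\vartheta-\vartheta\|\le d_0$, and \eqref{field} gives
\begin{equation}\label{contract}
\|e+\eta\E\{\tilde M\T G(\vartheta+e)\}\|\le(1-2c_*)\|e\|\qquad\text{for }\|e\|\le d_0 .
\end{equation}

From $N'\ge Ct'$ independent vectors with covariance $\Gamma$, the estimator of \citet{LM} has error at most $C\sqrt{(\mathrm{tr}\,\Gamma+\|\Gamma\|t')/N'}$ with probability at least $1-e^{-t'}$. Put $d_k=(1-c_*)^kd_0$. In step $k=0,\dots,k_*-1$ of \eqref{iter}, use
\[
t'=t+k_*-k,\qquad n_k=\lceil C_1(p+t')/d_k^2\rceil
\]
and a block of $n_k$ observations. Here $k_*$ is the largest integer for which $\sum_kn_k\le n/2$. If $C_1$ is large and $\|\vartheta_k-\vartheta\|\le d_k$, the sampling error of the step is at most $c_*d_k$. Then $\|\vartheta_{k+1}-\vartheta\|\le d_{k+1}$ by \eqref{contract}. The failure probabilities of the steps sum to at most $e^{-t}$.

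For any number $k_*$ of steps, $\sum_kn_k\le C(p+t)/d_{k_*}^2$. Maximality therefore gives $d_{k_*}^2\le C(p+t)/n$. Running the procedure with $t+2$ in place of $t$ completes the proof. \qed

\subsection*{Appendix C. Proofs of Theorems~\ref{hide} and \ref{centered}(ii)}

The next lemma is a version of the unpredictable paths of \citet{BPP} and \citet{HM}.

\begin{lem}\label{lem:path}
There is a random strictly increasing map $\nu:\{1,\dots,m\}\to\{1,\dots,2m\}$ with the following property. If $\nu'$ is an independent copy and $B=9\log^2(2m)$, then for $0\le\xi<1/B$,
\[
\E(1+\xi)^{\#\{i:\ \nu(i)=\nu'(i)\}}\le(1-\xi B)^{-1}.
\]
\end{lem}

\begin{proof}
Let $L=1+\lfloor\log_2m\rfloor$. Attach independent variables $\omega_E$, uniform on $[0,1/L]$, to the dyadic blocks $E=\{j2^l+1,\dots,(j+1)2^l\}$ with $j\ge0$ and $0\le l<L$. Set
\[
\nu(i)=\Big\lfloor i+\sum_E\omega_E\,|E\cap\{1,\dots,i\}|\Big\rfloor .
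\]
Before rounding, the increments lie in $[1,2]$. Thus $\nu$ is strictly increasing and $\nu(m)\le2m$.

Let $\mathcal F_i$ be generated by the variables whose blocks meet $\{1,\dots,i\}$. For $i+k\le m$, the set $\{i+1,\dots,i+k\}$ contains a block of length at least $k/4$. Given all other variables, that block makes the unrounded value at $i+k$ uniform on an interval of length at least $k/(4L)$. Hence $\PP\{\nu(i+k)=j\mid\mathcal F_i\}\le4L/k$ for every $j$, and $\sum_{k\le m}4L/k\le B$.

Condition on $\nu'$ and expand $\prod_i[1+\xi\one\{\nu(i)=\nu'(i)\}]$. By successive conditioning, the terms of degree $j$ in $\xi$ have total expectation at most $(\xi B)^j$. Summing over $j$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{hide}]
{\it Step 1: the design.} Let $I$ be uniform on $\{1,\dots,m\}$ and let $A_1,\dots,A_{2m}$ be uniform on the circle $\R/\mathbb Z$. These variables are independent of each other and of $(X,b^0)$. Put $\Lambda=n^8$. The vector $U$ has $J$ blocks of length $6m$, padded with zeros. Only block $S$ is nonzero, and it equals
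\[
\big(\Lambda^{Ik},\ \Lambda^{Ik}\cos2\pi A_k,\ \Lambda^{Ik}\sin2\pi A_k\big)_{k=1}^{2m}.
\]
Dividing by $\|U\|$ changes no classifier, so this normalization is ignored. For $\gamma^0$, put $2b^0-1$ on the first coordinate of each block and zero elsewhere.

{\it Step 2: the prior.} Independently for each stratum $j$, draw a path $\nu$ from Lemma~\ref{lem:path} and independent uniform points $o_1,\dots,o_m$ on the circle. The function
\[
\psi_i(A)=\cos2\pi(A-o_i)-\cos\pi a_j
\]
is positive exactly on an arc $O_i$ of length $a_j$. Define $e_1=0$ and $e_{i+1}=e_i-(i+\frac12)\{\nu(i+1)-\nu(i)\}$. The indices $\nu(i)$ are distinct, so block $j$ of $\gamma$ can be chosen such that, on $\{S=j\}$,
\[
U\T\gamma=(1-2b^0)\sum_{i=1}^m\Lambda^{I\nu(i)+e_i}\,\psi_i(A_{\nu(i)}).
\]
From $i$ to $i+1$, the exponent changes by $(I-i-\frac12)\{\nu(i+1)-\nu(i)\}$. It is therefore largest at $i=I$ and falls by at least $1/2$ with each step away from $I$. After division by the largest weight, the other terms sum in absolute value to at most $4\sum_{k\ge1}\Lambda^{-k/2}\le8n^{-4}$.

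For a uniform $A$, $\PP\{|\psi_i(A)|\le8n^{-4}\}\le Cn^{-2}$, whatever $o_i$ and $a_j$ are. Outside an event of this conditional probability,
\[
\one(b\ne b^0)=R:=\one(A_{\nu(I)}\in O_I).
\]
Since $\E(R\mid X,b^0,\gamma)=a_S$, this proves the last assertion of the theorem. Replacing $\one(b\ne b^0)$ by $R$ changes the law of the sample by at most $C/n$ in total variation. This replacement is made from now on.

{\it Step 3: the second moment.} The likelihood ratio of one observation with respect to $\bar P$ is $1+(R-a_S)(p_{1-b^0}-p_{b^0})/\bar p$. Take two independent draws from the prior, marking the second by primes. The $\bar P$-expectation of the product of their likelihood ratios is
\[
1+\sum_{j=1}^Jw_j\Cov(R,R'\mid S=j),\qquad w_j=\E\Big\{\one(S=j)\int\frac{(p_1-p_0)^2}{\bar p}\Big\}\in[0,\chi].
\]
Given $I=i$, the indicators $R$ and $R'$ are independent unless $\nu(i)=\nu'(i)$. Thus, in stratum $j$,
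\[
\Cov(R,R'\mid S=j)=\frac1m\sum_{i:\,\nu(i)=\nu'(i)}Y_i,\qquad Y_i=|O_i\cap O_i'|-a_j^2 .
\]
The $Y_i$ are independent across indices and strata, and independent of the paths. They satisfy $\E Y_i=0$, $Y_i\le a$ and $\E Y_i^2\le a^3$. The inequality $e^y\le1+y+y^2e^{\max(y,0)}$ gives
\[
\E\exp(nw_jY_i/m)\le1+\xi,\qquad\xi=ax^2e^x .
\]
Use $(1+y)^n\le e^{ny}$ for $y\ge-1$, and then Lemma~\ref{lem:path}. If $J\xi B\le1/2$, the chi-squared divergence of the mixture from $\bar P^n$ is at most $(1-\xi B)^{-J}-1\le2J\xi B$. This proves \eqref{tv}, which is trivial if $J\xi B>1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{centered}(ii)]
Let $(X,b^0)$ have the given law, let $\theta$ be the center of the ball, and take $N(0,1)$ errors.

First let $U=(2b^0-1,0,\dots,0)\T$ and shift the intercept by $\sqrt{t/(2n)}$. The Kullback--Leibler divergence between the two samples is $t/4$. By the Bretagnolle--Huber inequality, any test between them has an error probability of at least $e^{-t/4}/4>e^{-t}$. This gives the term $\sqrt{t/n}$, which suffices if $r<12$.

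For $r\ge12$, apply Theorem~\ref{hide} with $S=1+b^0$ and $a_1=a_2=a=c_0(r/n)\log(n/r)$. Here $\chi\le C$, because $\Delta$ is bounded. For small $c_0$ we have $x\le\log(n/r)/20$, and hence $x^2e^x\le(n/r)^{1/10}$. Consequently,
\[
ax^2e^x\log^2(2m)\le C(r/n)^{4/5}\log^2n\le C(\log n)^{-2/5}.
\]
The mixture of the $P_\gamma^n$ is thus within $o(1)$ of $\bar P^n$.

For large $n$, each $P_\gamma$ has parameter $\theta$ and belongs to $\mathcal P$, since its law of $(X,b)$ dominates one half of the given law. Under $\bar P$,
\[
\E(y\mid X,U)=X\T\alpha+aZ\T\beta+(1-2a)Z\T\beta\,b^0,\qquad\Var(y\mid X,U)=1+a(1-a)\Delta^2 .
\]
As $Z$ is a subvector of $X$, the law $\bar P$ is itself a change-plane model, with plane $\gamma^0$ and effect $(1-2a)\beta$. Its parameter lies in the ball for large $n$, so $\bar P\in\mathcal P$. Any estimator therefore has error at least $a\|\beta\|$ with probability at least $1/2-o(1)$, under $\bar P$ or under some $P_\gamma$. The larger of the two lower bounds is at least a constant multiple of $\varrho(n,r,t)$. In the two-level model, all the laws used have constant conditional variance.
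\end{proof}

For Remark~\ref{simple}, take block $S$ of $U$ to be $\{\one(I=i)(1,\cos2\pi A,\sin2\pi A)\}_{i\le m}$, a function of the uniform variable $I+A$. A plane then selects the arcs $O_i$ exactly, and Step 3 applies with all $m$ indices coinciding. The divergence is at most $(1+\xi)^{Jm}-1$. For $a=O(n^{-1/2})$ and $m/\sqrt n\to\infty$, it tends to zero because $m\xi=O(\sqrt n/m)$. This is all that Appendix~D needs.

\subsection*{Appendix D. Proofs of Theorems~\ref{normal} and \ref{eff} and Corollary~\ref{cor}}

For $(x_0,x)\in\R\times\mathbb C^K$, define
\[
T(x_0,x)=\Big(\one(Z=0)x_0,\ \big[e^{\ii u_lb\Delta}\{x_l-\varphi_lk_{u_l}(D)x_0\}\big]_{l\le K}\Big).
\]
Let $\dot\mu=(1,\ii u_1\varphi_1,\dots,\ii u_K\varphi_K)$, and let $e_0$ be the leading coordinate vector. By \eqref{M} and \eqref{exact},
\begin{equation}\label{Tmap}
\begin{gathered}
G(\vartheta)=T\{v(\eps)-\E v(\eps)\},\qquad M(h,z)=T\{\dot\mu\,W\T h+(0,z)\},\\
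\Omega=T\Sigma T\T+\one(Z\ne0)e_0e_0\T .
\end{gathered}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{normal}]
A nontrivial linear combination of the coordinates of $v$ is analytic and nonconstant. Since $F$ has a density, $\Sigma$ is positive definite. By \eqref{Tmap}, the eigenvalues of $\Omega$ are bounded above and below near the reference. If $M(h,z)=0$ almost surely, Lemma~\ref{lem:coer} gives $h=0$, and then $z=0$. Hence $H_K$ is positive definite.

Along the sequence, the first part of Lemma~\ref{lem:pilot} gives $\E(W_{\tilde b}\T\tilde\theta-W\T\theta)^2=o_P(1)$. As $X$ is bounded, (A2) holds up to a uniform additive $o(1)$. Thus $\tilde\theta$ is consistent and $\E\{\Delta^2\one(\tilde b\ne b)\}=o_P(1)$. Since $Q(Z\ne0,Z\T\beta_0=0)=0$, also $\PP(Z\ne0,\tilde b\ne b)=o_P(1)$. Wasserstein convergence makes $\eps^2$ uniformly integrable, and $v$ is Lipschitz, so the estimators of $\varphi$ and $\Sigma$ are consistent.

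Neither $M$ nor $\Omega$ depends on $b$ when $Z=0$. Therefore $\tilde A=\tilde M\T\tilde\Omega^{-1}$ is bounded with probability tending to one, and $\E\|\tilde A-M\T\Omega^{-1}\|^2=o_P(1)$.

Condition on the pilots, and let $\Psi_n$ be the left side of \eqref{ee} divided by $n$. By \eqref{unbiased}, $(\tilde A-M\T\Omega^{-1})G(\vartheta)$ has mean exactly zero, and its variance is $o_P(1)$. Since $N=o(n)$,
\[
\sqrt n\,\Psi_n(\vartheta)=n^{-1/2}\sum_{i=1}^nM_i\T\Omega_i^{-1}G_i(\vartheta)+o_P(1).
\]
This converges to $N(0,H_K)$ by Lindeberg's theorem. On bounded parameter sets, the first two derivatives of $G$ are bounded by $C(1+|\eps|)$. Hence $\nabla\Psi_n(\vartheta)\to-H_K$ in probability, and the second derivatives of $\Psi_n$ are bounded by a constant with probability tending to one.

The map $\vartheta'\mapsto\vartheta'+H_K^{-1}\Psi_n(\vartheta')$ is then a contraction of a small fixed ball around $\vartheta$. Its fixed point is the only root in that ball and lies within $O_P(n^{-1/2})$ of $\vartheta$. By consistency of the pilot, it equals $\hat\vartheta_K$ with probability tending to one. Taylor's formula gives the representation, and the law of large numbers gives the last claim.
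\end{proof}

\begin{proof}[Proof of Theorem~\ref{eff}]
{\it Step 1: the limit of $V_K$.} Work at the reference, with $\{u_l\}$ dense. Let $\Pi_K$ be the projection in $L^2(F)$ onto the span of the centered coordinates of $v$. By uniqueness of Fourier transforms, $\Pi_K$ converges strongly to the identity on centered functions. For any $g\in L^2(F)$,
\[
\|\Pi_Kg\|^2=\Cov(v,g)\T\Sigma^{-1}\Cov(v,g).
\]
Integration by parts gives $\Cov(v,s)=\dot\mu$. As $g$ ranges over $\mathcal G$, $\Cov(v,g)$ ranges over all vectors $(0,z)$. Moreover,
\[
\Cov(v,L_D)=\big(D,[\varphi_l(e^{\ii u_lD}-1)]_{l\le K}\big)
\]
spans the kernel of $T$ almost surely; both are zero when $Z=0$. Finally,
\[
(Tx)\T\Omega^{-1}(Tx)=\min_{x'\in\ker T}(x-x')\T\Sigma^{-1}(x-x').
\]
Since $V_K^{-1}$ is a Schur complement of $H_K$, these facts and \eqref{Tmap} give
\[
h\T V_K^{-1}h=\min_{g\in\mathcal G}\mathcal Q_K(g),\qquad \mathcal Q_K(g)=\E\,\dist^2\{\Pi_K(W\T h\,s-g),\ \R\,\Pi_KL_D\}.
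\]
The expectation is over $(X,b)$. The functional $\mathcal Q_K$ increases with $K$ to the functional $\mathcal Q_\infty$ obtained by omitting $\Pi_K$, and $\inf_{\mathcal G}\mathcal Q_\infty=h\T I_*h$. In particular, $I_*\succeq V_K^{-1}\succ0$.

Choose minimizers $g_K$ in the range of $\Pi_K$, which is possible because $\Pi_K\mathcal G\subset\mathcal G$. They are bounded. Otherwise, along a subsequence, the distance of $g_K/\|g_K\|$ from the line $\R\,\Pi_KL_D$ would tend to zero almost surely. Since $\Var D>0$, this would hold for two distinct values $d$ and $d'$ of $D$. Both would be nonzero, and $L_d=c'L_{d'}$ for some $c'$. Taking Fourier transforms gives $e^{\ii ud}-1=c'(e^{\ii ud'}-1)$ near $u=0$. The first two derivatives then force $d=d'$, a contradiction.

Let $g\in\mathcal G$ be a weak limit of a subsequence of $(g_K)$. For fixed $K'$, the projection $\Pi_{K'}$ has finite rank, so along the subsequence
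\[
\mathcal Q_{K'}(g)=\lim_K\mathcal Q_{K'}(g_K)\le\lim_Kh\T V_K^{-1}h .
\]
Letting $K'\to\infty$ proves that $V_K^{-1}\to I_*$. Theorem~\ref{normal} holds along every sequence approaching the reference, so the upper bound in the second regime follows.

{\it Step 2: the upper bound in the first regime.} Choose $N=o(n)$ with $r\log n/N=o(n^{-1/2})$. Fix $d_0<1/\kappa$ that is not an atom of $|Z\T\beta_0|$. Compute the pilots, and apply Lemma~\ref{lem:class} with $t=\log n$ to a third subsample of size $N$. In \eqref{ee}, sum over the remaining observations and replace $G$, $M$ and $\Omega$ by
\[
v(y-W_{\hat b}\T\theta)-(0,\varphi),\qquad(h,z)\mapsto\dot\mu\,W_{\hat b}\T h+(0,z),\qquad\Sigma .
\]
Keep only observations with $|\tilde\Delta|\ge d_0$ or $Z=0$. By Lemma~\ref{lem:class}, the estimating function has mean $o_P(n^{-1/2})$ at the truth. Its limiting derivative is nonsingular by (A3). The proof of Theorem~\ref{normal} therefore applies, and the limiting information for $\theta$ has quadratic form
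\[
\min_{g\in\mathcal G}\E\{\one(|\Delta|\ge d_0\text{ or }Z=0)\,\|\Pi_K(W\T h\,s-g)\|^2\}.
\]
As $d_0\downarrow0$, this tends to $(\E W\T h)^2/\sigma^2+\|\Pi_Ks\|^2\Var(W\T h)$. As $K\to\infty$, that tends to $h\T I_0h$.

{\it Step 3: the lower bounds.} Consider the second regime. Let $(X,b^0)\sim Q$. Fix a stratum variable $S$ with $J$ values and a finite vector $g$ of bounded elements of $\mathcal G$. Take the misclassification laws with
\[
\theta=\theta_0+h/\sqrt n,\qquad\text{error density }f(1+z\T g/\sqrt n),\qquad a_j=x_j/\sqrt n,\quad x_j\ge0 .
\]
This family is differentiable in quadratic mean, from one side in each $x_j$. With $W$ and $D$ evaluated at $b^0$, its score is
\begin{equation}\label{score}
W\T h\,s(\eps)+z\T g(\eps)+x_SL_D(\eps).
\end{equation}
The first two terms are the classical scores of $p_{b^0}$. For the third, note that
\[
\sqrt n\big(\sqrt{\bar p}-\sqrt{p_{b^0}}\big)=x_S\frac{p_{1-b^0}-p_{b^0}}{\sqrt{\bar p}+\sqrt{p_{b^0}}}\longrightarrow\tfrac12x_SL_D\sqrt f
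\]
pointwise. The square of the left side is at most $C\{f(\cdot-d_1)^2/f(\cdot-d_0)+f(\cdot-d_0)\}$, where now $d_0\to0$ and $d_1\to D$. By (B2), the integrals of these bounds are uniformly bounded and converge to the integral of their limit. Generalized dominated convergence gives convergence in $L^2$.

Drop any linearly dependent nuisance scores. The experiments then converge to a Gaussian shift with score \eqref{score}, restricted to the cone $x\ge0$. This cone contains balls of arbitrarily large radius, and the Gaussian problem is translation invariant. The local asymptotic minimax theorem \citep[Chapters 7 and 8]{vdV} thus gives the lower bound $\E\,\ell\{N(0,I_{\rm sub}^{-1})\}$, as the bounded set of $(h,z,x)$ grows. Here $h\T I_{\rm sub}h$ is the squared distance of $W\T h\,s$ from the span of the nuisance scores. The bound also holds for estimators that use the $U$ of Theorem~\ref{hide}, since under $\bar P$ this variable is a randomized function of $(X,b^0)$.

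For bounded $(h,z,x)$, we have $a=O(n^{-1/2})$, and $\chi=O(1)$ by (B2). Hence $n\chi a/m=O(\sqrt n/r)=o(\log n)$, and the right side of \eqref{tv} is at most $n^{-1/4+o(1)}$. Each misclassification sample is therefore within $o(1)$ of a mixture of change-plane samples with the same $\theta$. For every $\delta>0$, these change-plane laws belong to $\mathcal N_r(\delta)$ when $n$ is large. As $\ell$ is bounded, the lower bound passes to $\mathcal R_n(\delta)$.

Bounded functions are dense in $\mathcal G$. Since $\|L_D\|$ is bounded, simple functions $a(\cdot)$ suffice in \eqref{Istar}. Thus $g$ and $S$ can be chosen to make $I_{\rm sub}$ arbitrarily close to $I_*$. In the first regime, use the same argument with $x=0$ and $U=(2b^0-1,0,\dots,0)\T$, which gives $I_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Set $h_\beta=1$ and minimize \eqref{Istar} over $h_\alpha$. Since $\E\eps s(\eps)=1$, the function $g-h_\alpha s$ ranges over all centered functions $g_1$. The information is therefore
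\[
\inf_{g_1,a_0,a_1}\big\{(1-\pi_1)\|g_1+a_0L_\beta\|^2+\pi_1\|s-g_1-a_1L_{-\beta}\|^2\big\}
=\pi_1(1-\pi_1)\inf_{a_0,a_1}\|s+a_0L_\beta-a_1L_{-\beta}\|^2 .
\]
Taking $a_0=a_1=0$ gives the oracle value. For normal errors, $s$ and $L_\beta-L_{-\beta}$ are odd, while $L_\beta+L_{-\beta}$ is even. Also $\|s\|^2=\sigma^{-2}$, $\langle s,L_\beta-L_{-\beta}\rangle=2\beta/\sigma^2$ and $\|L_\beta-L_{-\beta}\|^2=4\sinh\lambda$. The squared distance is thus $\sigma^{-2}(1-\lambda/\sinh\lambda)$.
\end{proof}

\end{document}
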